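\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}

\title{When the Screen Is Unknown: An Optimal Mendelian Randomization Test without External Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) is often applied to exposure--outcome pairs that were chosen by searching the phenotypes of the same cohort. Jia and Chen showed that this invalidates the usual test, and they repaired it with an external study of the association. We show that the cohort's own genotypes can take the place of that study. In an additive model with unknown error and genotype distributions, we derive the local power envelope of all tests that remain valid after every phenotype screen of nonvanishing probability. If only valid instruments are recorded and the errors are normal, the envelope equals the nominal level. A few unlinked pleiotropic variants satisfying a rank condition restore power for every regular error density, and we construct a test that then attains the envelope. For generic variants, its loss relative to the best unscreened test tends to zero as the instrument effects become small. A second procedure gives root-$n$ confidence sets under unknown participation that depends on the exposure, the outcome and the instruments. It keeps its asymptotic level after arbitrarily rare screens, and even after selection on the conventional MR result.
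\end{abstract}

\section{Introduction}\label{sec:intro}

Mendelian randomization (MR) uses genetic variants as instruments to decide whether an association between an exposure and an outcome is causal \cite{DS}. In a large cohort, the pairs submitted to MR are often those that looked interesting in an earlier analysis of the phenotypes. Jia and Chen \cite{JC} showed that the Wald ratio and inverse-variance weighted (IVW) tests can then have a conditional type I error far above the nominal level. They removed the distortion by subtracting from the MR estimator a multiple of $\hat\beta_{XY}-\hat\beta_{XY}^{(s)}$, the difference between the observational slopes in the cohort and in an independent study.

Their test does not need the screening threshold. This matters because screening often consists of informal looks at the data, or of earlier publications on the same cohort, and cannot be written down. The protection has two limits. It covers screens determined by one regression slope. It also needs a second sample from the same population, and Jia and Chen argue that the input must come from outside the cohort. This leaves a basic question: can a single cohort support valid causal tests after its phenotypes have been searched in an unknown way, and at what cost in power?

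Existing work does not answer this question. Conditional selective inference needs the selection rule \cite{FST,Lee}, or the ability to rerun it on simulated data \cite{Liu}. Leakage bounds allow unknown rules, but help only when the selection is nearly independent of the data used for inference \cite{Ban}. The related problem of selective participation is a recognized threat to genetic studies \cite{Mun,Barry}. Its remedies typically use a selection model, an instrument for selection \cite{Gk}, or the population distribution of an auxiliary variable \cite{BP,DH}. Rank methods avoid these inputs for a scalar response, but recover coefficients only up to scale \cite{Chen}.

Our starting point is that selection on phenotypes creates dependence between unlinked loci. This is the Bulmer effect \cite{Bul}, and Shapland et al.\ \cite{Sha} use it to detect selection bias. The closest earlier idea is due to Evans and Didelez \cite{ED}, who showed that independence constraints in the population can generically identify a discrete distribution from selected data. We use the same kind of constraint to obtain efficient inference for continuous phenotypes.

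The first contribution is a sharp bound. We find the largest local power available to a test that must be valid after every phenotype screen (Theorem~\ref{thm:envelope}). We also give the necessary and sufficient rank condition under which the information on the genetic effects is nonsingular for all error distributions (Theorem~\ref{thm:positive}). Valid instruments alone never satisfy the condition, and with normal errors nothing can be learned from them without outside information (Proposition~\ref{prop:impossible}). The variants that supply the missing information are the pleiotropic ones, which an MR analysis normally discards.

The second contribution is constructive. We replace the external study by a synthetic cohort, obtained by reassorting genotypes and residuals among the participants. The resulting test attains the bound (Theorem~\ref{thm:feasible}), and the cost of protection generically vanishes for instruments of small effect (Theorem~\ref{thm:price}). Under more smoothness, a second procedure handles arbitrary selection of both studies and individuals on phenotypes and instruments (Theorem~\ref{thm:uniform}).

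Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:info} derives the bound. Section~\ref{sec:test} introduces the reassorted statistics. Section~\ref{sec:rare} treats rare screens and participation, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

\section{The Problem When the Screen Is Unknown}\label{sec:problem}

\subsection{Structural model and conditional inferential target}

Let $W\in\Real^d$ collect the phenotypes available to the screen. Its first two coordinates are the exposure $X$ and the outcome $Y$. Let $Z=(Z_1,\dots,Z_J)$ be prespecified unlinked variants, or scores on different chromosomes. We observe $O_i=(Z_i,W_i)$, $i=1,\dots,n$, from
\begin{equation}\label{eq:model}
W=VZ+R=\sum_{j=1}^Jv_jZ_j+R .
\end{equation}
The first $K$ variants, $G=(Z_1,\dots,Z_K)$, are the instruments. The others, denoted by $H$, are \emph{background variants}, and their effects are unrestricted. The coordinates of $R$ may be dependent, which represents confounding.

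\begin{assumption}[Independence, regularity, and instrument conditions]\label{ass:main}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em]
\item The observations are i.i.d.\ with law $P$, and $d$ and $J$ are fixed.
\item $Z_1,\dots,Z_J,R$ are mutually independent with unknown laws, $\E Z_j^4<\infty$, $\sigma_j^2=\Var(Z_j)>0$, and $\Sigma=\Var(R)$ is finite.
\item $R$ has a positive, continuously differentiable density $f$. Its score $s=-\nabla f/f$ has finite information $I_R=\E\{s(R)s(R)^\top\}$.
\item For $j\le K$, $v_{jX}=\alpha_j$ and $v_{jY}=\gamma\alpha_j$, where $\alpha=(\alpha_1,\dots,\alpha_K)^\top\ne0$.
\end{enumerate}
\end{assumption}

The structural equations of \cite{JC},
\begin{equation}\label{eq:JC}
X=\alpha^\top G+U+\varepsilon_1,\qquad Y=\gamma X+\lambda U+\varepsilon_2,
\end{equation}
are the case $d=2$, $J=K$. Background variants can be viewed as measured heritable parts of $U$, $\varepsilon_1$ and $\varepsilon_2$. Compared with \cite{JC}, we require a density for the errors, and independent rather than uncorrelated variants.

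We test $H_0:\gamma=\gamma_0$. A $d\times J$ matrix $\delta=(\delta_1,\dots,\delta_J)$ is identified with the vector of its stacked columns. Put
\[
u=(-\gamma_0,1,0,\dots,0)^\top,\qquad L\delta=(u^\top\delta_j)_{j\le K},
\]
so that $H_0$ reads $LV=0$.

Let $\mathbf W=(W_1,\dots,W_n)$. A \emph{screen} is an event $A_n$ of positive probability such that $\Prb(A_n\mid O_1,\dots,O_n)=\pi_n(\mathbf W)$ for some measurable function $\pi_n$. It is \emph{nonvanishing} if $\liminf\Prb(A_n)>0$, as is also required in \cite{JC}. We seek one test, constructed without reference to $\pi_n$, that has level $a$ conditionally on each screen.

\subsection{Why valid instruments are not enough}

\begin{proposition}[Impossibility with valid instruments only]\label{prop:impossible}
Consider \eqref{eq:JC} with independent, centered, nondegenerate normal $U,\varepsilon_1,\varepsilon_2$ and unknown parameters. Fix $n$. If a test $\varphi$ satisfies $\E(\varphi\mid A_n)\le a$ for every screen and every parameter with $\gamma=\gamma_0$, then it satisfies the same inequality for every screen and every parameter with $\gamma\ne\gamma_0$.
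\end{proposition}

Appendix~\ref{app:impossible} contains the proof, which applies even if the law of $G$ is known. Some additional information is therefore necessary. The next section shows that it need not come from additional individuals.

\section{Information Left after Screening}\label{sec:info}

\subsection{The power envelope}

Write $Z_j^c=Z_j-\E Z_j$ and $\ell_j=Z_j^cs(R)$, and stack these vectors into $\ell\in\Real^{dJ}$. Call a function \emph{additive} if it has the form $b(R)+\sum_jc_j(Z_j)$. Let $\T$ be the closure in $L^2(P)$ of the functions
\[
h(W)+b(R)+\sum_{j=1}^Jc_j(Z_j)
\]
with square-integrable terms. The additive terms account for the unknown distributions, and $h(W)$ accounts for the unknown screen. With $\Pi_\T$ denoting coordinatewise projection, define
\begin{equation}\label{eq:info}
\psi=\ell-\Pi_\T\ell,\qquad \I=\E(\psi\psi^\top),\qquad
\I_\gamma=\min\{\delta^\top\I\delta:L\delta=\alpha\}.
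\end{equation}
This is a semiparametric version of the leftover information of \cite{FST}.

A \emph{local sequence} $P_n$ has effects $V_n$ with $\sqrt n(V_n-V)\to\delta$, error density $(1+b/\sqrt n)f$, and genotype laws $(1+c_j/\sqrt n)\,dP_{Z_j}$. Here $b$ and the $c_j$ are bounded with mean zero, and $b$ has a bounded continuous gradient. The score of the sequence is
\[
\nu=\sum_jZ_j\delta_j^\top s(R)+b(R)+\sum_jc_j(Z_j).
\]
The sequence is \emph{null} if $LV_n=0$. It is a \emph{local alternative} if (A4) holds with causal effect $\gamma_0+\Delta/\sqrt n$, in which case $L\delta=\Delta\alpha$. Tests $\varphi_n$ are \emph{screening-proof} at level $a$ if
\[
\limsup_n\E_{P_n}(\varphi_n\mid A_n)\le a
\]
for every null local sequence and every nonvanishing screen. Write $\Sn\chi=n^{-1/2}\sum_i\chi(O_i)$.

\begin{lemma}[Independence from the phenotypes]\label{lem:clt}
Assume (A1)--(A3). Let $\chi$ be a square-integrable vector function with $\E(\chi\mid W)=0$. Under a local sequence with score $\nu$,
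\[
\Sn\chi\Rightarrow\Normal\{\E(\chi\nu),\E(\chi\chi^\top)\},
\]
and $\Sn\chi$ is asymptotically independent of every tight sequence of functions of $\mathbf W$. In particular, the same limit holds conditionally on any nonvanishing screen.
\end{lemma}

\begin{theorem}[Power envelope]\label{thm:envelope}
Let Assumption~\ref{ass:main} hold with $\gamma=\gamma_0$, and let $\varphi_n$ be screening-proof at level $a$. For every local alternative and every nonvanishing screen,
\begin{equation}\label{eq:envelope}
\limsup_n\E_{P_n}(\varphi_n\mid A_n)\le\Phi\bigl(|\Delta|\sqrt{\I_\gamma}-z_{1-a}\bigr).
\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:envelope}. The bound holds for each screen separately. A screening-proof test therefore cannot exceed it by being tuned to the screen that the analyst considers most likely.

\subsection{When the information is positive}

Consider the following spanning condition.
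\begin{equation}\tag{S}\label{eq:S}
\text{For every }j\le J,\text{ the vectors }\{v_k:k\ne j\}\text{ span }\Real^d.
\end{equation}
For $d=2$, it holds if there are two relevant instruments and two pleiotropic background variants, meaning variants with $v_{kY}\ne\gamma v_{kX}$. It also holds for any three variants with pairwise nonparallel effects.

\begin{theorem}[Rank condition]\label{thm:positive}
Assume (A1)--(A3).
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:S} holds, then $\I$ is nonsingular. More precisely, each matrix $D_j=\E[\Var\{s(R)\mid W-v_jZ_j\}]$ is positive definite, and
\begin{equation}\label{eq:lower}
\delta^\top\I\delta\ge\max_j\sigma_j^2\,\delta_j^\top D_j\delta_j .
\end{equation}
\item If $V\ne0$ violates \eqref{eq:S} and $R$ is normal, then $\I$ is singular.
\item If (A4) holds with $\gamma=\gamma_0$, no variant is pleiotropic, and $R$ is normal, then $\I_\gamma=0$.
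\end{enumerate}
\end{theorem}

See Appendix~\ref{app:positive} for the proof. The mechanism behind (a) is that $Z_j$ is independent of the other variants given $W-v_jZ_j$. This relation survives conditioning on the phenotypes. Under \eqref{eq:S} it holds only at the true value of $v_j$.

\section{Reassorted Statistics}\label{sec:test}

\subsection{The oracle benchmark and the reassorted cohort}

By Lemma~\ref{lem:clt}, an estimator of $V$ with influence function $\I^{-1}\psi$ is unaffected by screening. To see how to build one, suppose that $R$ and $s$ were known and that $\Pi_\T\ell_j$ equaled $h_j(W)$ plus an additive function. An oracle in the spirit of \cite{JC} would correct the genetic association $\widehat{\Cov}\{Z_j,s(R)\}$ by the deviation of the cohort average of $h_j(W)$ from its population value.

We obtain a substitute for the population value from the cohort. Let $\Pn$ be the empirical law of genotypes and residuals, and let $\Pn^*$ be the product of its $J+1$ marginals. A draw from $\Pn^*$ takes each variant, and the residual, from an independently chosen participant. Its phenotype is then recomputed from \eqref{eq:model}. The corrected statistic is
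\begin{equation}\label{eq:oracle}
\widehat{\Cov}\{Z_j,s(R)\}-\{\Pn h_j(W)-\Pn^*h_j(W)\}=(\Pn-\Pn^*)\psi_j .
\end{equation}
The reassorted cohort is not independent of the screen. However, its first-order error is an average of additive functions, and the projection in \eqref{eq:info} already accounts for all of these.

\subsection{The feasible statistic}

For $x\in\Real^k$, let $F(x)$ be the function $t\mapsto\cos(t^\top x)+\sin(t^\top x)$, regarded as an element of $L^2\{\Normal(0,I_k)\}$. This is a feature map for the Gaussian kernel. Algorithm~1 is a one-step construction as in adaptive estimation \cite{Bic}, and its second step is a form of score matching \cite{Hyv}. From now on, $\Pn$ and $\Pn^*$ use the fitted residuals.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1. Reassorted MR test.}

\smallskip
\textbf{Input:} the observations $(Z_i,W_i)$ and the null value $\gamma_0$. Set $\epsilon_n=1/\log n$.
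\begin{enumerate}[leftmargin=2em]
\item Regress $W$ on $Z$ with an intercept. Let $\hat V$ be the slopes and $\hat R_i=W_i-\hat VZ_i$.
\item For $k\le d$, let $\hat s_k$ minimize $\Pn\{q(\hat R)^2-2\partial_kq(\hat R)\}+\epsilon_n\|\vartheta\|^2$ over $q=\langle\vartheta,F(\cdot)\rangle$.
\item Regress each coordinate of $Z_i\otimes\hat s(\hat R_i)$ on $F(W_i),F(\hat R_i),F(Z_{1i}),\dots,F(Z_{Ji})$, adding $\epsilon_n$ times the squared coefficient norm to the mean squared error. From the fitted components, form
\[
\hat\psi(z,r)=z\otimes\hat s(r)-\hat h(r+\hat Vz)-\hat b(r)-\sum_j\hat c_j(z_j),\qquad\hat\I=\Pn\hat\psi\hat\psi^\top .
\]
\item Set $\tilde V=\hat V+\hat\I^{-1}(\Pn-\Pn^*)\hat\psi$.
\item With $\tilde\alpha=(\tilde v_{jX})_{j\le K}$ and $\hat\Omega=L\hat\I^{-1}L^\top$, compare
\[
T_n=\frac{\sqrt n\,\tilde\alpha^\top\hat\Omega^{-1}L\tilde V}{(\tilde\alpha^\top\hat\Omega^{-1}\tilde\alpha)^{1/2}}
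\]
with standard normal quantiles.
\end{enumerate}
\end{minipage}}
\end{center}

The reassorted individuals need not be enumerated, because the characteristic function of their phenotypes is a product of $J+1$ empirical characteristic functions.

\begin{theorem}[Validity and optimality after an unknown screen]\label{thm:feasible}
Assume (A1)--(A3) and that $\I$ is nonsingular, as it is under \eqref{eq:S}. For every local sequence and every nonvanishing screen,
\begin{equation}\label{eq:Vlimit}
\mathcal L\{\sqrt n(\tilde V-V_n)\mid A_n\}\Rightarrow\Normal(0,\I^{-1}),
\end{equation}
and $\hat\I\to\I$ in conditional probability. If (A4) also holds with $\gamma=\gamma_0$, then under every local alternative, including $\Delta=0$,
\[
\mathcal L(T_n\mid A_n)\Rightarrow\Normal(\Delta\sqrt{\I_\gamma},1).
\]
Thus the tests based on $T_n$ are screening-proof, and each one-sided version attains \eqref{eq:envelope} in its direction for all nonvanishing screens simultaneously.
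\end{theorem}

The proof is in Appendix~\ref{app:feasible}. It needs no rate of convergence for $\hat s$ or $\hat h$, and it does not require $\Pi_\T\ell$ to have the form supposed in \eqref{eq:oracle}.

Conclusion \eqref{eq:Vlimit} does not use (A4). It supplies genetic association estimates and a covariance matrix that can be passed to weak-instrument or pleiotropy-robust methods. For example, the Anderson--Rubin-type statistic $n(L\tilde V)^\top\hat\Omega^{-1}L\tilde V$ has a conditional $\chi^2_K$ limit under every null local sequence. This includes instrument effects of order $n^{-1/2}$ when the background variants satisfy \eqref{eq:S}.

\subsection{Power}

Without screening, $\ell$ is already orthogonal to the additive nuisance scores. The efficient information for $\gamma$ is then
\[
\I_\gamma^0=\frac{\sum_{j\le K}\alpha_j^2\sigma_j^2}{u^\top I_R^{-1}u}\ge\I_\gamma .
\]
The ratio $\I_\gamma^0/\I_\gamma$ is the factor by which protection increases the required sample size.

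\begin{theorem}[The cost of protection]\label{thm:price}
Let Assumption~\ref{ass:main} hold with $\gamma=\gamma_0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $Z$ is bounded, that each background variant takes the values $0$ and $1$ with positive probability, and that $v_{K+1},\dots,v_J$ generate a dense subgroup of $\Real^d$. If $v_1,\dots,v_K\to0$ with everything else fixed, then $\I_\gamma^0/\I_\gamma\to1$.
\item Suppose that $Z$ and $R$ are normal and that $\sum_{l\ne k}\sigma_l^2v_lv_l^\top\succeq\theta\Sigma$ for every $k$, where $\theta>0$. With $\rho=\sum_{j\le K}\sigma_j^2v_j^\top\Sigma^{-1}v_j$,
\[
\I_\gamma^0/\I_\gamma\le1+\rho/\theta^2 .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:price} gives the proof. By Kronecker's theorem, the density condition in (a) holds for almost every choice of $d+1$ or more background effects. Part (b) quantifies the cost for idealized polygenic scores.

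Let $\omega_{22}$ be the asymptotic variance of the IVW estimator, and let $\kappa_H$ be the fraction of $\Var(Y-\gamma X)$ explained by the background variants. We have $\omega_{22}\ge\Var(Y-\gamma X)/\sum_j\alpha_j^2\sigma_j^2$, and the Cram\'er--Rao inequality gives $I_R^{-1}\preceq\Sigma$. Hence $\omega_{22}\I_\gamma^0\ge1/(1-\kappa_H)$.

In the limit of part (a), the protected test is therefore strictly more efficient than the unprotected IVW test. It is also more efficient than the test of \cite{JC} with an arbitrarily large external study, because their oracle variance is asymptotic to $\omega_{22}$ as $\alpha\to0$. In part (b), the efficiency relative to IVW is at least $(1+\theta)/(1+\rho/\theta^2)$, which is about $1.08$ for $\rho=0.01$ and $\theta=0.25$. These gains come from ordinary adjustment for the background variants. The theorem shows that they survive an unknown screen.

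\section{Rare Screens and Selective Participation}\label{sec:rare}

We now allow a much stronger form of selection. An arbitrary, possibly randomized, rule inspects the phenotypes \emph{and the instruments} in a population sample. It retains $n$ individuals and decides whether the analysis proceeds. This covers participation driven by $X$ and $Y$, screens of any probability, and follow-up of significant IVW results only. The rule does not see $H$.

Given everything that the rule sees and decides, the retained $H_i$ are independent, with their population conditional laws given $(W_i,G_i)$. It is therefore enough to control the error for every fixed \emph{design} $\mathbf D=(W_i,G_i)_{i\le n}$.

Fix two distinct possible values $g_0,g_1$ of $G$. Put $v=\sum_{j\le K}v_j(g_{1j}-g_{0j})$, so that $v_Y=\gamma v_X$.

\begin{assumption}[Smoothness and background rank]\label{ass:smooth}
$Z$ takes finitely many values, $f$ is real analytic, the background effects span $\Real^d$, and $|v|<r_0$ for a known $r_0$.
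\end{assumption}

Analyticity holds whenever $R$ is a nondegenerate normal vector plus an arbitrary independent vector. Let $\xi$ be the vector of indicators of the possible values of $H$, and let $m(w)=\E(\xi\mid W=w,G=g_0)$. Bayes' formula gives
\begin{equation}\label{eq:shift}
\E(\xi\mid W=w,G=g_1)=m(w-v).
\end{equation}
Thus $v$ is a shift between two regression surfaces that selection leaves unchanged. Identity \eqref{eq:shift} is a nonlinear relative of reverse regression \cite{Gol}, and estimating such a shift is a classical problem \cite{HM}. Here we need an estimator whose validity is uniform over all designs.

Fix a nonzero smooth function $\phi$ of compact support. Fix a cube $\mathcal B$ containing all points within distance $r_0$ of that support, and put $\Psi(w)=\phi(w)F(w)$. Partition $\mathcal B$ into $k_n^d$ congruent cubes, called cells, where $k_n=\lceil n^{1/(4d)}\rceil$.

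\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2. MR test under arbitrary selection on $(W,G)$.}
\begin{enumerate}[leftmargin=2em]
\item Set $\omega_i=0$ unless $W_i\in\mathcal B$ and $G_i\in\{g_0,g_1\}$. Choose the other weights to minimize $\max_i|\omega_i|$ subject to
\[
\sum_{i:\,G_i=g_c,\ W_i\in\mathcal C}\omega_ip(W_i)=\int_{\mathcal C}p(w)\,dw
\]
for $c=0,1$, every cell $\mathcal C$, and every polynomial $p$ of degree at most $2d$. If this is infeasible or $\max_i|\omega_i|>(\log n)/n$, do not reject.
\item Let $\check v$ minimize $\|\hat\Gamma(t)\|$ over $|t|\le r_0$, where
\[
\hat\Gamma(t)=\sum_{G_i=g_1}\omega_i\Psi(W_i-t)\otimes\xi_i-\sum_{G_i=g_0}\omega_i\Psi(W_i)\otimes\xi_i .
\]
\item Let $\hat A$ be the Moore--Penrose inverse of the derivative $\hat\Gamma'(\check v)$. Put
\[
y_i=\omega_i\hat A\{\Psi(W_i-\check v\,1_{\{G_i=g_1\}})\otimes\xi_i\},\qquad\check\Sigma=\sum_iy_iy_i^\top .
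\]
\item Reject if $|u^\top\check v|>z_{1-a/2}(u^\top\check\Sigma u)^{1/2}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Validity under arbitrary selection]\label{thm:uniform}
Let Assumptions~\ref{ass:main} and~\ref{ass:smooth} hold in the population.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma=\gamma_0$, then
\[
\limsup_n\ \sup_{\mathbf D}\ \Prb(\text{Algorithm 2 rejects}\mid\mathbf D)\le a,
\]
where the supremum is over all designs of size $n$.
\item Suppose that individuals participate independently, with a fixed unknown probability $\pi(W,G)$ that is bounded away from zero on $\mathcal B\times\{g_0,g_1\}$. Then $\check v-v=O_p(n^{-1/2})$. If $v_X\ne0$, the set of values $\gamma_0$ that are not rejected has diameter $O_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:uniform}. The participation probability may be discontinuous, and it may vanish outside $\mathcal B$. The Wald ratio is generally inconsistent under such sampling.

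\section{Discussion}\label{sec:discussion}

A search of the phenotypes does not use up the causal information in a cohort. What remains is measured by $\I_\gamma$. It can be zero when only valid instruments are recorded, and it is positive once the variants satisfy \eqref{eq:S}. When the instrument effects are small relative to a generic genetic background, nearly all of the information remains.

The protection relies on the model more heavily than the IVW estimator does, because independence and additivity are what identify the effects after selection. Population structure, assortative mating, interactions and genetic effects on variances can all violate these assumptions. In addition, $W$ must contain every phenotype used in selection. Participation driven directly by an unmeasured confounder is not covered.

Apart from Proposition~\ref{prop:impossible}, the results are asymptotic, with $d$ and $J$ fixed, and they are not uniform over error densities. The tuning constants were chosen to simplify the proofs, and we have not evaluated finite-sample performance. Algorithm~2 uses a conservative variance and is not claimed to be efficient. Whether one test can attain \eqref{eq:envelope} while remaining valid after arbitrarily rare screens is open, as is the extension to a growing number of phenotypes.

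\appendix

\section{Proof of Proposition~\ref{prop:impossible}}\label{app:impossible}

Let $\eta_1=U+\varepsilon_1$ and $\eta_2=\lambda U+\varepsilon_2=Y-\gamma X$. Every positive definite covariance matrix of $(\eta_1,\eta_2)$ occurs in the model: take $\Var(U)$ slightly below $\Var(\eta_1)$ and $\lambda=\Cov(\eta_1,\eta_2)/\Var(U)$. We may therefore write $\eta_1=c\eta_2+\zeta$, where $c$ is unrestricted and $\zeta,\eta_2$ are independent normal variables with arbitrary positive variances. Then
\begin{equation}\label{eq:index}
\alpha^\top G+\zeta=(1+c\gamma)X-cY .
\end{equation}
The right side and $\eta_2$ together form an invertible linear function of $W$, and $\eta_2$ is independent of $(G,\zeta)$. Hence the law of $G$ given $W$ is its law given the value of $\alpha^\top G+\zeta$ specified by \eqref{eq:index}.

Suppose that $\kappa=1+c(\gamma-\gamma_0)\ne0$. Replacing $(\gamma,\alpha,c,\zeta)$ by $(\gamma_0,\alpha/\kappa,c/\kappa,\zeta/\kappa)$ divides both sides of \eqref{eq:index} by $\kappa$. This null parameter thus gives the same function $\E(\varphi\mid\mathbf W)$. The function is at most $a$ almost everywhere, since otherwise the set where it exceeds $a$ would be a screen violating the hypothesis. Therefore $\E(\varphi\pi_n)\le a\E\pi_n$ under the original parameter. If $\kappa=0$, perturb $\gamma$ and use continuity of the law in total variation. \qed

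\section{Proofs of Lemma~\ref{lem:clt} and Theorem~\ref{thm:envelope}: The Power Envelope}\label{app:envelope}

The parametric families defining the local sequences have continuously differentiable root densities and continuous Fisher information. By \cite[Lemma 7.6 and Theorem 7.2]{vdV},
\begin{equation}\label{eq:lan}
\log\frac{dP_n^{\otimes n}}{dP^{\otimes n}}=\Sn\nu-\tfrac12\E\nu^2+o_p(1).
\end{equation}
All local sequences are therefore mutually contiguous, and they have the same nonvanishing screens. Write $\nu^\circ=\nu-\E(\nu\mid W)$.

\subsection{Proof of Lemma~\ref{lem:clt}}

Work first under $P$, and put $x=(\chi,\nu^\circ)$. Given $\mathbf W$, the vectors $x(O_i)$ are independent and centered. Their average conditional covariance converges to $\E(xx^\top)$ by the law of large numbers. The conditional Lindeberg sum has expectation $\E(|x|^21_{\{|x|>t\sqrt n\}})\to0$ for each $t>0$. Hence the conditional characteristic function of $\Sn x$ converges in probability to a fixed normal one. It follows that $\Sn x$ is asymptotically independent of any tight functions of $\mathbf W$, among which we may include $\Sn(\nu-\nu^\circ)$.

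Pass to a subsequence on which these variables converge jointly. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, their limit under $P_n$ is their limit under $P$ tilted by the limiting likelihood ratio. By \eqref{eq:lan}, this ratio factors into a function of the limit of $\Sn(\nu-\nu^\circ)$ and a function of the limit of $\Sn\nu^\circ$. The tilt therefore preserves independence, and it shifts the mean of $\Sn\chi$ by $\E(\chi\nu^\circ)=\E(\chi\nu)$. Taking $\pi_n(\mathbf W)$ as the tight function proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}

Let $P_n'$ be the alternative, with score $\nu'$, and let $P_n$ be any null local sequence, with score $\nu$. Put $\chi=(\nu'-\nu)^\circ$, $\tau^2=\E\chi^2$ and $N_n=\Sn\chi-\E(\chi\nu)$. By \eqref{eq:lan}, the likelihood ratio of the alternative to the null is
\[
\Lambda_n\exp\{N_n-\tau^2/2+o_p(1)\},
\]
where $\Lambda_n$ is a function of $\mathbf W$ and $\log\Lambda_n$ is tight.

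Choose a subsequence that attains the upper limit in \eqref{eq:envelope} and on which $(\varphi_n,\pi_n,\Lambda_n,N_n)\Rightarrow(\varphi,\pi,\Lambda,N)$ under $P_n$. By Lemma~\ref{lem:clt}, $N\sim\Normal(0,\tau^2)$ is independent of $(\pi,\Lambda)$. For each $M>0$, the function $\pi_n\min(\Lambda_n/M,1)$ defines another nonvanishing screen. Applying validity to it and letting $M\to\infty$ gives
\[
\E(\varphi\pi\Lambda)\le a\,\E(\pi\Lambda).
\]

Let $\E'$ denote expectation after reweighting by $\pi\Lambda/\E(\pi\Lambda)$. Then $\E'\varphi\le a$, and $N$ is still $\Normal(0,\tau^2)$. By Le Cam's third lemma, the limiting conditional power is $\E'(\varphi e^{N-\tau^2/2})$. The Neyman--Pearson lemma bounds this by $\Phi(\tau-z_{1-a})$.

Finally, $\tau$ is the distance from $\nu'-\nu$ to the functions of $W$. As the null sequence varies, $\nu'-\nu$ ranges over a dense subset of the sums of $\delta^\top\ell$, with $L\delta=\Delta\alpha$, and a centered additive function. Hence $\inf\tau^2=\min\{\delta^\top\I\delta:L\delta=\Delta\alpha\}=\Delta^2\I_\gamma$. \qed

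\section{Proof of Theorem~\ref{thm:positive}: The Rank Condition}\label{app:positive}

\begin{lemma}[Density ratios have no common period]\label{lem:period}
Let $f$ be positive and integrable on $\Real^d$. Suppose that
\[
\frac{f(r+t+p)}{f(r+t)}=\frac{f(r+p)}{f(r)}
\]
for all $r$ and for $d$ linearly independent vectors $p$. Then $t=0$.
\end{lemma}

\begin{proof}
The identity extends by multiplication to the lattice generated by these vectors. Sums below run over that lattice. The sum $\sum_pf(r+p)$ is finite almost everywhere, and $q(r)=f(r)/\sum_pf(r+p)$ has period $t$. Since $\sum_pq(r+p)=1$ almost everywhere, $\int q$ equals the volume of a fundamental cell. But a nonnegative function with a nonzero period has integral $0$ or $\infty$.
\end{proof}

\paragraph{Part (a).}
Put $\eta_j=s(R)-\E\{s(R)\mid W-v_jZ_j\}$ and $\chi_j=Z_j^c\eta_j$. The variable $Z_j$ is independent of $(R,(Z_k)_{k\ne j})$, which determines both $W-v_jZ_j$ and $\eta_j$. Hence $\E(\eta_j\mid W,Z_j)=0$, and $\chi_j$ is orthogonal to functions of $W$ and of $Z_j$. Because $\E Z_j^c=0$, it is also orthogonal to functions of $R$, to functions of $Z_k$, and to $\ell_k$, for $k\ne j$.

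Thus $\chi_j\perp\T$, and
\[
\E\{(\delta^\top\psi)(\delta_j^\top\chi_j)\}=\E\{(\delta^\top\ell)(\delta_j^\top\chi_j)\}=\sigma_j^2\delta_j^\top D_j\delta_j=\E(\delta_j^\top\chi_j)^2 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:lower}.

Suppose that $e^\top D_je=0$. Then $e^\top s(R)=q(R+S)$ almost surely for some function $q$, where $S=\sum_{k\ne j}v_kZ_k$. Since $f>0$, for almost every value $x$ of $S$ we have $e^\top s(w-x)=q(w)$ for Lebesgue-almost every $w$. The continuous function $e^\top s$ therefore has period $x-x'$ for almost every pair of values of $S$. These differences span $\Real^d$, because $\Var(S)$ is nonsingular. Integrating $e^\top s=-\partial_e\log f$ along $e$ gives the hypothesis of Lemma~\ref{lem:period} with $t=e$. Hence $e=0$.

\paragraph{Parts (b) and (c).}
Let $Q$ be symmetric with $v_k^\top Qv_l=0$ for $k\ne l$. Then
\[
2R^\top QVZ=W^\top QW-R^\top QR-\sum_kZ_k^2\,v_k^\top Qv_k\in\T .
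\]
For normal errors $s(R)=\Sigma^{-1}(R-\E R)$, so $\delta=\Sigma QV$ satisfies $\delta^\top\I\delta=0$.

For (b), choose $j$ and $e\ne0$ with $e^\top v_k=0$ for all $k\ne j$. If $e^\top v_j\ne0$, take $Q=ee^\top$. Otherwise take $Q=ew^\top+we^\top$ with $w^\top V\ne0$. In both cases $\delta\ne0$.

For (c), we have $u^\top V=0$. Take $Q=uw^\top+wu^\top$ with $w$ the first coordinate vector. Then $L\delta=(u^\top\Sigma u)\alpha$, and rescaling $\delta$ shows that $\I_\gamma=0$. \qed

\section{Proof of Theorem~\ref{thm:feasible}: The Reassorted Statistic}\label{app:feasible}

The map $F$ has bounded derivatives of all orders. By uniqueness of Fourier transforms, the functions $\langle\vartheta,F(\cdot)\rangle$ are dense in $L^2$ of any probability law. Since $\nabla f$ is integrable,
\begin{equation}\label{eq:parts}
\E\nabla q(R)=\E\{q(R)s(R)\}
\end{equation}
for smooth bounded $q$ with bounded gradient. Below, $C$ denotes a finite constant.

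\paragraph{Step 1: population regularization.}
Let $s^{(n)}$ and $\psi^{(n)}$ be the results of Steps 2 and 3 of Algorithm~1 when $P$ and $V$ replace their estimates, with the same $\epsilon_n$. If $B$ maps coefficients to fitted functions in $L^2(P)$, the ridge residual of a response $y$ is $\epsilon_n(BB^*+\epsilon_n)^{-1}y$. By the spectral theorem, these contractions converge strongly to the projection on the orthogonal complement of the range of $B$.

By \eqref{eq:parts}, population score matching is ridge regression with response $s(R)$. Hence $s^{(n)}\to s$ in $L^2$. By independence, $Z\otimes s^{(n)}(R)\to Z\otimes s(R)$ in $L^2$, and this limit differs from $\ell$ by a function of $R$. In the second regression, the range of $B$ is dense in $\T$. Therefore
\begin{equation}\label{eq:psilimit}
\psi^{(n)}\to\psi\quad\text{in }L^2(P).
\end{equation}

\paragraph{Step 2: estimation of the coefficients.}
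We have $\hat V-V=O_p(n^{-1/2})$ and $|\hat R_i-R_i|\le\|\hat V-V\|\,|Z_i|$. Each empirical moment of the features, their products or their derivatives, possibly multiplied by $Z$, is thus within $O_p(n^{-1/2})$ of its population value in Hilbert norm. The regularized inverses have norm at most $\epsilon_n^{-1}$.

It follows that all population coefficients have norm $O(\epsilon_n^{-C})$. By the resolvent identity, their estimates have error $O_p(n^{-1/2}\epsilon_n^{-C})$. Consequently, uniformly in $i$,
\[
|\psi^{(n)}(O_i)|\le C\epsilon_n^{-C}(1+|Z_i|),\qquad
|\hat\psi(Z_i,\hat R_i)-\psi^{(n)}(O_i)|\le O_p(n^{-1/2}\epsilon_n^{-C})(1+|Z_i|^2).
\]
Chebyshev's inequality, $\E|Z|^4<\infty$ and \eqref{eq:psilimit} give $\hat\I\to\I$ in probability.

\paragraph{Step 3: reassortment.}
For a candidate matrix $V'$, define the Hilbert-valued function
\[
k_{V'}(z,r)=\bigl(z\otimes F(r),\,F(r+V'z)\bigr).
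\]
Let $B_n(V')$ be $(\Pn-\Pn^*)k_{V'}$, computed with residuals $W_i-V'Z_i$. This is a V-statistic of order $J+1$. Its kernel and the first derivative of its kernel have finite second moments, including on the diagonals. Its second derivative is bounded by $C\Pn(1+|Z|^3)$.

Let $\Pi_0$ be the projection on the additive functions,
\[
\Pi_0k=\E(k\mid R)+\sum_j\E(k\mid Z_j)-J\,\E k .
\]
Hoeffding's decomposition, whose variance bounds are unchanged in a Hilbert space, gives $B_n(V)=n^{-1/2}\Sn(1-\Pi_0)k_V+O_p(n^{-1})$.

The derivative of $B_n$ at $V$ in a direction $\delta$ equals, up to $O_p(n^{-1/2})\|\delta\|$,
\[
-\bigl(\E\{Z\otimes F'(R)\delta Z^c\},\ \E\{F'(W)\delta Z^c\}\bigr)=-\E(k_V\ell^\top)\delta .
\]
For the second component, note that the observed phenotype does not depend on $V'$. The reassorted phenotype has derivative $\delta(Z-Z')$, where $Z'$ is the genotype of the donor of the residual and is independent of that residual. The displayed equality follows from \eqref{eq:parts}. Taylor's formula now yields
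\begin{equation}\label{eq:Bn}
\sqrt nB_n(\hat V)=\Sn(1-\Pi_0)k_V-\E(k_V\ell^\top)\sqrt n(\hat V-V)+O_p(n^{-1/2}).
\end{equation}

\paragraph{Step 4: conclusion.}
The additive terms of $\hat\psi$ cancel in $(\Pn-\Pn^*)\hat\psi$. This statistic is therefore the pairing of $B_n(\hat V)$ with the coefficients of $(\hat s,-\hat h)$. Additive functions are annihilated by $1-\Pi_0$ and are orthogonal to $\ell$. Step 2 and \eqref{eq:Bn} thus give
\[
\sqrt n(\Pn-\Pn^*)\hat\psi=\Sn(1-\Pi_0)\psi^{(n)}-\E(\psi^{(n)}\ell^\top)\sqrt n(\hat V-V)+o_p(1).
\]
By \eqref{eq:psilimit} and $\Pi_0\psi=0$, the first term is $\Sn\psi+o_p(1)$, and $\E(\psi^{(n)}\ell^\top)\to\I$. Hence
\[
\sqrt n(\tilde V-V)=\I^{-1}\Sn\psi+o_p(1).
\]

The remainders stay negligible under local sequences by contiguity, and also after conditioning on a nonvanishing screen. Since $\E(\psi\mid W)=0$ and $\E(\psi\nu)=\I\delta$, Lemma~\ref{lem:clt} proves \eqref{eq:Vlimit}. The limit of $T_n$ follows from $\sqrt nLV_n\to\Delta\alpha$ and the identity $\I_\gamma=\alpha^\top(L\I^{-1}L^\top)^{-1}\alpha$. \qed

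\section{Proof of Theorem~\ref{thm:price}: The Cost of Protection}\label{app:price}

\subsection{Small instrument effects}

Regard all variables as functions of $(Z,R)$, whose law does not depend on $V$. We first construct functions orthogonal to $\T$. For $j\le K$, put $\zeta_j=Z_j^c$. For $k>K$, put
\[
\zeta_k=\frac{1_{\{Z_k=1\}}}{\Prb(Z_k=1)}-\frac{1_{\{Z_k=0\}}}{\Prb(Z_k=0)} .
\]
On smooth functions $q$ of compact support, define the commuting convolution operators
\[
M_lq(r)=\E q(r-v_lZ_l),\qquad N_lq(r)=\E\{\zeta_lq(r-v_lZ_l)\}.
\]
For $k>K$ we have $N_kq(r)=q(r-v_k)-q(r)$. For $j\le K<k$, consider the bounded function
\[
\chi=\frac{\zeta_j(M_jN_kq)(R)-\zeta_k(M_kN_jq)(R)}{f(R)} .
\]
We have $\E(\chi\mid R)=0$ because the $\zeta_l$ are centered, and $\E(\chi\mid Z)=0$ because $\int N_lq=0$. Each of the two terms of $\chi$ has inner product $\int h\,N_jN_k(\prod_lM_l)q$ with $h(W)$, so they cancel. Thus $\chi\perp\T$ for every $V$. As $v_j\to0$, $\chi$ converges uniformly to $Z_j^c(N_kq/f)(R)$.

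The functions $N_kq/f$, $k>K$, span a dense subspace of the centered functions in $L^2(f)$. Indeed, a function orthogonal to all of them is locally integrable and has each background effect $v_k$ as an almost-everywhere period. Such periods form a closed group, so the function is constant. Approximating $s$ in this subspace shows that the distance from $\ell_j$ to $\T^\perp$ tends to zero. Hence $\psi_j-\ell_j\to0$ in $L^2$, and
\begin{equation}\label{eq:rows}
\I_{jl}=\E(\psi_j\ell_l^\top)\to1_{\{j=l\}}\sigma_j^2I_R\qquad(j\le K,\ l\le J).
\end{equation}

It remains to bound $\I^{-1}$. The background effects still span $\Real^d$ after any one of them is deleted. Otherwise a nonzero linear functional would map the dense group that they generate into a cyclic group. Conditioning also on the instruments can only decrease $D_l$, so
\[
D_l\succeq\E\Bigl[\Var\Bigl\{s(R)\Bigm|R+\sum_{k>K,\,k\ne l}v_kZ_k\Bigr\}\Bigr].
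\]
The right side does not depend on the instrument effects, and it is positive definite by the argument in Appendix~\ref{app:positive}. By \eqref{eq:lower}, $\I^{-1}$ stays bounded.

Substituting \eqref{eq:rows} in $\I\I^{-1}=I$ now gives $(\I^{-1})_{jl}\to1_{\{j=l\}}\sigma_j^{-2}I_R^{-1}$ for $j\le K$. Thus $L\I^{-1}L^\top$ tends to the diagonal matrix with entries $u^\top I_R^{-1}u/\sigma_j^2$. This proves (a).

\subsection{Normal scores}

After affine changes of variables, $Z$ and $R$ are standard normal. In the new coordinates, $u^\top v_j=0$ for $j\le K$, $\rho=\sum_{j\le K}|v_j|^2$ and $\I_\gamma^0=|\alpha|^2/|u|^2$. Projection on the Hermite polynomials of degree two preserves each subspace that generates $\T$, and it fixes $\ell$. The projection of $\delta^\top\ell$ on $\T$ therefore involves only centered quadratic functions. Expanding $W^\top QW/2$ gives
\[
\delta^\top\I\delta=\min_{Q=Q^\top}\Bigl\{\sum_k|\delta_k-Qv_k|^2+\sum_{k<l}(v_k^\top Qv_l)^2\Bigr\}.
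\]
The second sum is at least $\frac12\theta\sum_k|Qv_k|^2\ge\frac12\theta^2\|Q\|_F^2$.

Let $L\delta=\alpha$. Put $\bar\delta=\sum_{j\le K}\alpha_j\delta_j/|\alpha|$ and $\bar v=\sum_{j\le K}\alpha_jv_j/|\alpha|$. Since $u\perp\bar v$, $|\bar v|^2\le\rho$ and $Q$ is symmetric, $|u^\top Q\bar v|\le|u|\sqrt{\rho/2}\,\|Q\|_F$. For the minimizing $Q$, the Cauchy--Schwarz inequality gives
\[
|\alpha|=u^\top\bar\delta\le|u|\bigl(|\bar\delta-Q\bar v|+\sqrt{\rho/2}\,\|Q\|_F\bigr)\le|u|\,(1+\rho/\theta^2)^{1/2}(\delta^\top\I\delta)^{1/2}.
\]
Minimizing over $\delta$ proves (b). \qed

\section{Proof of Theorem~\ref{thm:uniform}: Arbitrary Selection}\label{app:uniform}

\subsection{Identification}

Split $V=(V_G,V_H)$. The coordinate of $m(w)$ for the value $x$ of $H$ is proportional to $\Prb(H=x)f(w-V_Gg_0-V_Hx)$. This proves \eqref{eq:shift} and shows that $m$ is positive and analytic. Taking ratios of coordinates and applying Lemma~\ref{lem:period}, we see that $m$ has no nonzero period. In particular, it is not constant along any direction.

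Define
\[
\Gamma(t)=\int\Psi(w)\otimes\{m(w+t-v)-m(w)\}\,dw .
\]
If $q$ is analytic and $\int\Psi\otimes q=0$, then $\phi q=0$ by Fourier uniqueness, and hence $q\equiv0$. Therefore $\Gamma$ vanishes only at $v$, and $\Gamma'(v)$ is injective. By compactness, there is $c>0$ with
\begin{equation}\label{eq:sep}
\|\Gamma(t)\|\ge c|t-v|\qquad(|t|\le r_0).
\end{equation}

\subsection{Proof of part (a)}

It suffices to consider an arbitrary sequence of designs for which Step 1 of Algorithm~2 succeeds. All probabilities are conditional on the design. Put $e_n=n^{-1/2}\log n$, so that $\sum_i\omega_i^2\le e_n^2$ and $\sum_i|\omega_i|\le\log n$. Taylor expansion on each cell shows that
\begin{equation}\label{eq:quad}
\sum_{G_i=g_c}\omega_iq(W_i)-\int_{\mathcal B}q=O(k_n^{-2d-1}\log n)=o(n^{-1/2}),
\end{equation}
uniformly over Hilbert-valued $q$ whose derivatives of order $2d+1$ have a common bound on $\mathcal B$.

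By \eqref{eq:shift} and \eqref{eq:quad}, $\E\hat\Gamma$ and its derivative are uniformly within $o(n^{-1/2})$ of $\Gamma$ and $\Gamma'$. Each derivative of $\hat\Gamma-\E\hat\Gamma$ has mean squared norm $O(e_n^2)$, uniformly in $t$. Sobolev's inequality on the ball, with derivatives up to order $d+1$, gives
\[
\sup_{|t|\le r_0}\bigl\{\|\hat\Gamma(t)-\Gamma(t)\|+\|\hat\Gamma'(t)-\Gamma'(t)\|\bigr\}=O_p(e_n).
\]
Together with \eqref{eq:sep}, this implies $\check v-v=O_p(e_n)$. In particular, $\check v$ is interior with probability tending to one.

Let $A$ be the Moore--Penrose inverse of $\Gamma'(v)$. The first-order condition $\hat\Gamma'(\check v)^*\hat\Gamma(\check v)=0$ gives $\check v-v=-A\hat\Gamma(v)+O_p(e_n^2)$. Define the smooth, compactly supported matrix function $C$ by $C(w)x=A\{\Psi(w)\otimes x\}$. Then
\begin{equation}\label{eq:linear}
\check v-v=\sum_{G_i=g_0}\omega_iC(W_i)(\xi_i-\E\xi_i)-\sum_{G_i=g_1}\omega_iC(W_i-v)(\xi_i-\E\xi_i)+o_p(n^{-1/2}).
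\end{equation}

Let $\tau_n^2$ be the variance of $u^\top$ times the linear part of \eqref{eq:linear}. Put
\[
q(w)=\Var\{u^\top C(w)\xi\mid W=w,G=g_0\}.
\]
We claim that $\int q>0$. Otherwise $u^\top C(w)$ is a multiple of $(1,\dots,1)$ for every $w$, because all values of $H$ have positive conditional probability. The coordinates of $m$ sum to one, so we would have $u^\top=u^\top A\Gamma'(v)=\int u^\top C(w)m'(w)\,dw=0$, a contradiction. The Cauchy--Schwarz inequality and \eqref{eq:quad} now give, for large $n$ and some $c'>0$,
\[
\tau_n^2\ge\sum_{G_i=g_0}\omega_i^2q(W_i)\ge\frac{\{\sum_{G_i=g_0}\omega_iq(W_i)\}^2}{n\sup q}\ge\frac{c'}n .
\]
The summands in \eqref{eq:linear} are independent and bounded by $O(n^{-1}\log n)=o(\tau_n)$. Lindeberg's theorem yields $u^\top(\check v-v)/\tau_n\Rightarrow\Normal(0,1)$.

Replacing $(\hat A,\check v)$ by $(A,v)$ changes $\check\Sigma$ by $O_p(e_n^3)$. The resulting sum is within $O_p\{(\sum_i\omega_i^4)^{1/2}\}=o_p(n^{-1})$ of its expectation. That expectation is a sum of uncentered second moments, so it dominates the covariance of the linear part. Hence $u^\top\check\Sigma u\ge\tau_n^2\{1-o_p(1)\}$. Since $u^\top v=0$ under the null, (a) follows.

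\subsection{Proof of part (b)}

The retained observations are i.i.d., and the density of $(W,G)$ is bounded above and below on $\mathcal B\times\{g_0,g_1\}$. For each cell $\mathcal C$, let $p_{\mathcal C}$ be the vector of monomials of degree at most $2d$, in coordinates that map $\mathcal C$ to the unit cube. For either genotype class, consider the Gram matrix $M=\sum_ip_{\mathcal C}(W_i)p_{\mathcal C}(W_i)^\top$ of its members in that cell.

The mean of $M$ is at least a constant times $nk_n^{-d}I$, and its entries have variance $O(nk_n^{-d})$. By Chebyshev's inequality and a union bound, all these matrices are at least half of that lower bound, except with probability $O(k_n^{2d}/n)\to0$. On this event, the weights $\omega_i=p_{\mathcal C}(W_i)^\top M^{-1}\int_{\mathcal C}p_{\mathcal C}$ are feasible and uniformly $O(1/n)$.

The optimal weights are then also $O(1/n)$. By \eqref{eq:linear}, $\check v-v=O_p(n^{-1/2})$, and by definition $\check\Sigma=O_p(n^{-1})$. Every value $\gamma_0$ that is not rejected therefore satisfies
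\[
|v_X|\,|\gamma_0-\gamma|\le O_p(n^{-1/2})(1+|\gamma_0|),
\]
where the $O_p$ term does not depend on $\gamma_0$. Since $v_X\ne0$, this proves (b). \qed

\end{document}
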